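# A short proof of the linear programming reduction for time-optimal five-axis velocity planning, with a correction at axis reversals

Claude

*Autonomous unpublished manuscript*

**Abstract** Fan, Gao, Lee, Zhang, and Zhang stated that the time-optimal velocity along a five-axis tool path under feedrate, acceleration, and chord error bounds is approximated by the unique solution of a linear program on $N$ subintervals when $N$ is large. In this paper, a short self-contained treatment is given for regular $C^1$, piecewise $C^2$ paths. Existence, uniqueness, and a two-sided estimate all follow from the fact that the constraints survive suprema and upper limits. For the original program, uniform convergence is proved as $N\to\infty$ when no axis reverses inside a subinterval, and along a suitable sequence of $N$ for every regular $C^1$ NURBS path. Two examples show that the statement is false without such restrictions. If the displacement of each axis over a subinterval is replaced by the distance it travels, convergence holds as $N\to\infty$ for all the paths considered. Given its coefficients, either program can be solved in $O(N)$ arithmetic operations.

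**Keywords** Velocity planning · Parametric tool path · Linear programming · Greatest feasible solution · Convergence

## 1 Introduction

Velocity planning decides how fast a computer numerical control (CNC) machine may traverse a given tool path within its feedrate, acceleration, and chord error limits. Fan et al. [1] discretized the minimum-time problem on $N$ equal subintervals and replaced the machining time with a linear objective. Their main theorem [1, Theorem 3.2] says that the resulting linear program has a unique solution, which approximates the unique continuous optimum when $N$ is large enough. A bound of $O(N^{3.5})$ operations is then drawn from Karmarkar's algorithm.

Earlier arguments related to this theorem fall into three groups: the exchange argument [1], the lattice arguments [2–6], and the convergence analyses [7, 8].

The exchange argument of [1] proves by contradiction that the discrete optimum is largest in every coordinate, by splicing into it a block of another feasible vector. The corresponding continuous statement is quoted from the literature. The passage to the limit is not carried out: it is inferred from the fact that one objective discretizes the other.

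The lattice arguments obtain a greatest feasible point from closure under maxima. For polyhedra, this idea goes back at least to Cottle and Veinott [2]. Nagy and Vajk [3] reduced manipulator speed planning to a linear program, and the greatest-element property of discrete speed planning is stated by Consolini et al. [4] and, with a short proof, by Chen and Ding [6]. A continuous vehicle model is treated in [5] by means of integrated slope bounds and the Knaster–Tarski theorem. These arguments compare solutions of one fixed problem and do not address refinement of the grid.

Among the convergence analyses, Pham and Pham [7] compare a two-sweep algorithm with the discrete optimum, treating zero-inertia points separately. The closest work is that of Spasojevic, Murali, and Karaman [8]. They identify the continuous optimum as a supremum and prove uniform convergence of an Euler-type scheme, different from that of [1], for a broad class of dynamics. Their proof uses Dini derivatives, a comparison theorem for differential equations, a Gronwall-type induction, and a family of relaxed problems.

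In this paper, the acceleration bound is written as an inequality between two values of the unknown. One three-line lemma, which is the known lattice idea, then solves both the continuous and the discrete problem. Convergence follows by using maximality twice. The sampled continuous optimum, suitably scaled, is feasible for the linear program, and the upper limit of the discrete optima is feasible for the continuous problem. The use of upper limits is borrowed from the theory of monotone schemes [9]. Compared with [1], no splicing and no quoted result on optimal control are needed. Compared with [8], no differential equation is solved and no error is propagated.

The theorem of [1] does need a correction. **Read as a claim about every path and every large $N$, it is false**, because the program measures the motion of an axis by its net displacement, which is too small where the axis reverses. For regular $C^1$, piecewise $C^2$ paths, the following is proved.

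1. Both problems have unique solutions, for every $N$.
2. With distance travelled in place of displacement, the solutions converge uniformly as $N\to\infty$. This program is exactly that of [1] whenever no axis reverses inside a subinterval.
3. For every piecewise analytic path, in particular every NURBS path, the unchanged program of [1] reaches any prescribed accuracy for infinitely many $N$.
4. In item 3, "infinitely many" cannot be replaced by "all large", and "piecewise analytic" cannot be replaced by "$C^\infty$".

The jerk-limited approximation in [1] is a separate matter and is not considered.

Section 2 puts the constraints in two-point form. Section 3 gives the main proof, the algorithm, and the two counterexamples. Section 4 treats the choice of $N$ for the unchanged program, and Section 5 concludes.

## 2 The constraints in two-point form

This section fixes the notation and rewrites the acceleration constraints.

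### 2.1 Feedrate and chord error constraints

Let $\eta(u)=(x,y,z,a,c)(u)$, $u\in[0,1]$, be the tool path in machine coordinates, and let $\tau$ range over its five components. The path $r_w(u)$ in workpiece coordinates is a smooth function of $\eta(u)$. Put $\sigma_w=|r_w'|$.

In [1], the path is at least $C^1$, and the constraints involve $\eta''$ and division by $\sigma_w$. Accordingly, we assume throughout that $\eta$ is $C^1$, that it is $C^2$ on each of finitely many closed pieces, and that it is *regular*, meaning $\sigma_w>0$. At a breakpoint, $\eta''$ denotes either one-sided value. Regularity implies $\eta'\ne0$, so $g=|\eta'|^2$ is Lipschitz and has a positive minimum.

The unknown is $q=(du/dt)^2$. For a feedrate bound $V_m$, a chord error bound $\delta_m$, and a sampling period $T$, all positive, constraints (12), (15), and (16) of [1] read

$$q(0)=q(1)=0,\qquad 0\le q\le h:=\min\left\{\frac{V_m^2}{\sigma_w^2},\ \frac{8\delta_m\sigma_w}{|r_w'\times r_w''|\,T^2}\right\}. \tag{1}$$

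A fraction with zero denominator is read as $+\infty$. Only two properties of $h$ are used: it lies between two positive constants, and at each interior point it is continuous from at least one side.

### 2.2 Acceleration constraints

The acceleration of the $\tau$-axis is $a_\tau=\tau''q+\frac12\tau'q'$, and $(q\tau'^2)'=2\tau'a_\tau$. For a bound $A_\tau>0$, constraint (6) of [1] is

$$|(q\tau'^2)'|\le 2A_\tau|\tau'|. \tag{2}$$

Since optimal profiles have corners, $q$ is taken to be absolutely continuous and (2) is required almost everywhere.

Let $\ell_\tau(u,s)=\left|\int_u^s|\tau'|\right|$ be the distance travelled by the axis between $u$ and $s$. Integrating (2) gives

$$q(u)\tau'(u)^2\le q(s)\tau'(s)^2+2A_\tau\ell_\tau(u,s)\qquad\text{for all }u,s,\tau. \tag{3}$$

Summing (3) over the axes, with $u$ and $s$ in both orders, gives

$$|q(u)g(u)-q(s)g(s)|\le L|u-s|,\qquad L=2\sum_\tau A_\tau\max|\tau'|. \tag{4}$$

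Hence any function satisfying (3) is Lipschitz, and difference quotients in (3) return (2). The feasible functions are therefore exactly the real functions satisfying (1) and (3), with no regularity condition left to check.

## 3 Optimal velocity planning and its linear program

In this section, both problems are solved with one lemma, and their solutions are compared.

### 3.1 The continuous problem

The time-optimal problem, numbered (17) in [1], is

$$\min_q\ t(q)=\int_0^1\frac{du}{\sqrt{q(u)}}\qquad\text{subject to (1) and (3).} \tag{P}$$

**Lemma 3.1** *Let $X$ be a set and $h:X\to[0,\infty)$. Consider the functions $q$ on $X$ that satisfy $0\le q\le h$ and a given family of inequalities*

$$\alpha\,q(u)\le\beta\,q(s)+\gamma\qquad(u,s\in X,\ \ \alpha,\beta,\gamma\ge0).$$

*One of these functions is pointwise greatest.*

*Proof* The zero function is a solution, so the pointwise supremum $\bar q$ of all solutions exists and $0\le\bar q\le h$. Every solution satisfies $\alpha q(u)\le\beta\bar q(s)+\gamma$. Taking the supremum on the left shows that $\bar q$ is a solution. □

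The conditions $q(0)\le0$, $q(1)\le0$, and (3) all have this form. Thus (P) has a greatest feasible function, denoted by $q^*$.

**Theorem 3.2** *The function $q^*$ is the unique solution of (P), and $q^*(u)\ge\kappa u(1-u)$ for some $\kappa>0$.*

*Proof* For small $\kappa>0$, the function $\kappa u(1-u)$ satisfies (1) and (2), because $\inf h>0$ and its accelerations $a_\tau$ are $O(\kappa)$. This gives the lower bound, and so $t(q^*)<\infty$. Any other feasible $q$ is at most $q^*$ and, by continuity, is strictly smaller on an interval. Hence $t(q)>t(q^*)$. □

### 3.2 The discrete problem and its convergence

Let $N\ge2$, $u_i=i/N$, $\tau_i=\tau(u_i)$, and $\tau_i'=\tau'(u_i)$. The linear program $(\mathrm{LP}_N)$ maximizes $\sum_i q_i$ subject to

$$q_0=q_N=0,\qquad 0\le q_i\le h(u_i), \tag{5}$$

$$|q_{i+1}\tau_{i+1}'^2-q_i\tau_i'^2|\le 2A_\tau d_{\tau,i}\qquad(0\le i<N,\ \text{all }\tau). \tag{6}$$

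Two choices of $d_{\tau,i}$ are treated together:

- the *displacement form* $d_{\tau,i}=|\tau_{i+1}-\tau_i|$, which is problem (22) of [1];
- the *distance form* $d_{\tau,i}=\ell_\tau(u_i,u_{i+1})$.

Let $\rho_N$ be the largest number in $[0,1]$ such that

$$\rho_N\,\ell_\tau(u_i,u_{i+1})\le d_{\tau,i}\le\ell_\tau(u_i,u_{i+1})\qquad\text{for all }\tau,i. \tag{7}$$

In the distance form, $\rho_N=1$. The two forms coincide if every axis is monotone on every subinterval.

**Theorem 3.3** *In either form, $(\mathrm{LP}_N)$ has a unique solution $q^N$. It is the greatest feasible vector, and it minimizes the discrete time $\frac1N\sum_{i=1}^{N-1}q_i^{-1/2}$. There are numbers $\varepsilon_N\to0$ such that*

$$\rho_N\,q^*(u_i)\le q_i^N\le q^*(u_i)+\varepsilon_N\qquad(0\le i\le N). \tag{8}$$

*Consequently, $\max_i|q_i^N-q^*(u_i)|\to0$ along every sequence $N\to\infty$ on which $\rho_N\to1$. This includes the full sequence in the distance form. In the displacement form, it includes every sequence for which each axis is monotone on each subinterval.*

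*Proof* Each constraint (6) is a pair of inequalities of the type in Lemma 3.1, so there is a greatest feasible vector $q^N$. Every other feasible vector has a smaller sum and no smaller discrete time.

*Lower bound.* By (1), (3), and (7), the vector $(\rho_Nq^*(u_i))_i$ satisfies (5) and (6). It is therefore at most $q^N$.

*Upper bound.* Regard $q^N$ as a function on the grid. Adding (6) over consecutive subintervals and using (7) shows that $q^N$ satisfies (3), and hence (4), for all grid points $u,s$.

For $0<u<1$, fix a side from which $h$ is continuous at $u$, and let $[u]_N$ be the nearest grid point on that side. Put $[0]_N=0$ and $[1]_N=1$, and define

$$p(u)=\limsup_{N\to\infty}q^N([u]_N).$$

Take upper limits in (5) at $[u]_N$, and in (3) at the pair $[u]_N,[s]_N$. The values of $q^N$ are bounded and the coefficients are nonnegative and convergent, so $p$ satisfies (1) and (3). Therefore $p\le q^*$.

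It remains to make this bound uniform. The grid function $e_N=g\cdot(q^N-q^*)$ is $2L$-Lipschitz by (4), and $p\le q^*$ gives $\limsup_N e_N([u]_N)\le0$ for each $u$. For a fixed integer $m\ge1$, every grid point lies within $1/m+1/N$ of one of the points $[j/m]_N$, $0\le j\le m$. Thus $\limsup_N\max e_N\le2L/m$ for every $m$. Since $e_N(0)=0$, we may take $\varepsilon_N=\max e_N/\min g$. □

This completes the main proof. The feedrate $v=\sigma\sqrt q$, where $\sigma=|(x',y',z')|$, converges uniformly along the same sequences because the square root is uniformly continuous.

The discrete time also tends to $t(q^*)$ along these sequences. Indeed, once $\rho_N\ge\frac12$, we have $q_i^N\ge\frac\kappa2u_i(1-u_i)$. The parts of the sum and of the integral within $\delta$ of the endpoints are then $O(\sqrt\delta)$, uniformly in $N$. On $[\delta,1-\delta]$, the sum differs by $o(1)$ from a Riemann sum of the continuous function $1/\sqrt{q^*}$.

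### 3.3 Solving the linear program

The complexity bound of [1, Theorem 3.4] can be obtained without Karmarkar's algorithm. The following is the two-sweep method of [4, 7], applied to $(\mathrm{LP}_N)$.

Let $K_i$ be the set of pairs $(q_i,q_{i+1})$ satisfying (5) at $i$ and $i+1$, and (6) at $i$. It is a compact convex polygon that contains the origin and is defined by a bounded number of inequalities.

**Algorithm 3.4**

**Input:** The coefficients of (5) and (6).

**Output:** The solution $(Q_0,\dots,Q_N)$ of $(\mathrm{LP}_N)$.

1. Set $b_0=0$. For $i=0,\dots,N-1$, set $b_{i+1}=\max\{\beta:(\alpha,\beta)\in K_i,\ \alpha\le b_i\}$.
2. Set $Q_N=0$. For $i=N-1,\dots,0$, set $Q_i=\max\{\alpha\le b_i:(\alpha,Q_{i+1})\in K_i\}$.

**Theorem 3.5** *Algorithm 3.4 returns $q^N$ in $O(N)$ arithmetic operations.*

*Proof* Call $(q_0,\dots,q_i)$ a prefix if it satisfies all constraints involving only these entries. The last entries of such prefixes form a convex set containing $0$, and by induction this set is $[0,b_i]$.

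Suppose that $Q_{i+1}=q^N_{i+1}$. Then $q_i^N$ is a candidate for the maximum in step 2. Any candidate $\alpha$ ends a prefix, and appending $q^N_{i+1},\dots,q^N_N$ to that prefix gives a feasible vector. Hence $\alpha\le q_i^N$, and so $Q_i=q_i^N$.

Each of the $2N$ maxima is a linear program of bounded size and takes $O(1)$ operations. □

### 3.4 Two counterexamples

The following examples show that the displacement form need not converge. In both, $x=u$ and $z=a=c=0$, so $r_w$ is a translate of $(u,y(u),0)$ and the path is regular. The machine limits are arbitrary positive numbers.

**Example 3.6** (A spline for which infinitely many $N$ fail) Take the $C^1$ quadratic spline

$$y(u)=\begin{cases}(u-\frac23)^2,&u\le\frac23,\\[2pt] 4(u-\frac23)^2,&u\ge\frac23.\end{cases}$$

Let $N=3k+1$ and $i=2k$. Then $u_i=\frac23-\frac2{3N}$ and $u_{i+1}=\frac23+\frac1{3N}$, so

$$y_i=y_{i+1},\qquad y_i'=-\frac4{3N},\qquad y_{i+1}'=\frac8{3N}.$$

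Constraint (6) for $y$ forces $q_i=4q_{i+1}$. Constraint (6) for $x$ then gives $3q_{i+1}\le2A_x/N$. Thus $q^N_{i+1}\to0$, whereas $q^*(u_{i+1})\to q^*(\frac23)>0$.

**Example 3.7** (A smooth path for which all large $N$ fail) Let $y=0$ on $[0,\frac12]$, and let

$$y(\tfrac12+s)=e^{-1/s}\sin(\pi/s)\qquad(0<s\le\tfrac12).$$

This function is $C^\infty$. The first grid point beyond $\frac12$ is $u_{i+1}=\frac12+\frac1n$, where $n=N$ for even $N$ and $n=2N$ for odd $N$. Hence $y_i=y_{i+1}=y_i'=0$ and $y_{i+1}'\ne0$. Constraint (6) forces $q^N_{i+1}=0$ for every $N$, whereas $q^*(u_{i+1})\to q^*(\frac12)>0$.

## 4 Choice of the subdivision

For the displacement form, (8) gives a criterion that depends only on the path: $N$ should be large and $\rho_N$ should be close to $1$. This section shows that such $N$ exist for the paths used in CNC machining.

Call $\eta$ *piecewise analytic* if each of its finitely many pieces extends analytically past its endpoints. B-splines and NURBS with positive weights are examples.

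We use Dirichlet's approximation theorem [10, Chap. XI]. Write $\|\xi\|$ for the distance from $\xi$ to the nearest integer. For any finite set $\Xi\subset\mathbb R$ and any $\varepsilon>0$, there is a positive integer $M$ with $\|M\xi\|<\varepsilon$ for all $\xi\in\Xi$. Applying this to integer multiples of $\Xi$ shows that $M$ can be taken arbitrarily large.

**Theorem 4.1** *Let $\eta$ be regular, $C^1$, and piecewise analytic. In the displacement form, $\limsup_N\rho_N=1$. Hence, for every $\delta>0$, infinitely many $N$ satisfy $\max_i|q_i^N-q^*(u_i)|<\delta$.*

*Proof* By analyticity, there is a finite set $\Xi\subset(0,1)$ that cuts $[0,1]$ into intervals on which all axes are monotone. For $\xi\in\Xi$, each one-sided distance $\ell_\tau(\xi,\xi\pm s)$ either vanishes for small $s>0$ or is asymptotic to $\gamma s^k$, with $\gamma>0$ and $k\ge1$. Let $C\ge1$ bound all ratios of these finitely many constants $\gamma$.

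For large $N$, each subinterval contains at most one point of $\Xi$. Displacement equals distance unless such a point $\xi$ is interior to the subinterval and the axis travels positive distances $\lambda$ and $\mu$ on its two sides. In that case,

$$\frac{d_{\tau,i}}{\ell_\tau(u_i,u_{i+1})}\ge\frac{|\lambda-\mu|}{\lambda+\mu}\ge1-2\min\left\{\frac\lambda\mu,\frac\mu\lambda\right\}. \tag{9}$$

Fix $\varepsilon\in(0,\frac12)$ smaller than the reciprocal of the denominator of each rational point of $\Xi$. Choose $M_0\ge1$ with $\|M_0\xi\|<\varepsilon$ on $\Xi$. Take $N=M_0+M$, where $M\to\infty$ along a sequence with $\|M\xi\|\to0$ on $\Xi$.

Each rational $\xi$ is then eventually a grid point. Each irrational $\xi$ divides its subinterval in proportions tending to $\theta$ and $1-\theta$, where $0<\theta=\|M_0\xi\|<\varepsilon$. If the exponents on the two sides of $\xi$ differ, the minimum in (9) tends to $0$. If both equal $k$, its upper limit is at most $C(\theta/(1-\theta))^k\le2C\varepsilon$.

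Thus $\limsup_N\rho_N\ge1-4C\varepsilon$. Letting $\varepsilon\to0$ proves the first assertion, and (8) gives the second. □

## 5 Conclusion

The reduction of acceleration-limited velocity planning to a linear program rests on inequalities of the form $\alpha q(u)\le\beta q(s)+\gamma$ with nonnegative coefficients. Their stability under suprema gives the continuous and discrete optima, and their stability under upper limits relates the two.

For regular $C^1$, piecewise $C^2$ paths, the distance form converges as $N\to\infty$. The displacement form of [1] is the same program when no axis reverses inside a subinterval, and it converges along suitable $N$ when the path is also piecewise analytic. It does not converge in general, so the distance form is the safer choice when $N$ is selected without regard to the reversal points.

## References

1. Fan W, Gao XS, Lee CH, Zhang K, Zhang Q (2013) Time-optimal interpolation for five-axis CNC machining along parametric tool path based on linear programming. Int J Adv Manuf Technol 69:1373–1388
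2. Cottle RW, Veinott AF Jr (1972) Polyhedral sets having a least element. Math Program 3:238–249
3. Nagy Á, Vajk I (2018) LP-based velocity profile generation for robotic manipulators. Int J Control 91
4. Consolini L, Locatelli M, Minari A, Nagy Á, Vajk I (2019) Optimal time-complexity speed planning for robot manipulators. IEEE Trans Robot 35. Preprint arXiv:1802.03294
5. Consolini L, Laurini M, Locatelli M, Minari A (2018) A solution of the minimum-time velocity planning problem based on lattice theory. arXiv:1809.01959
6. Chen Y, Ding Y (2026) Fast jerk-limited time-optimal path parameterization with global optimality certificates. arXiv:2612.21150
7. Pham H, Pham QC (2018) A new approach to time-optimal path parameterization based on reachability analysis. IEEE Trans Robot 34:645–659
8. Spasojevic I, Murali V, Karaman S (2019) Asymptotic optimality of a time optimal path parametrization algorithm. IEEE Control Syst Lett 3(4):835–840
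9. Barles G, Souganidis PE (1991) Convergence of approximation schemes for fully nonlinear second order equations. Asymptot Anal 4:271–283
10. Hardy GH, Wright EM (1979) An introduction to the theory of numbers, 5th edn. Oxford University Press, Oxford
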